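# Superpolynomial Lower Bounds for Rocchio's Algorithm with Every Symmetric Similarity of Limited Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rocchio's relevance feedback algorithm scores a document by a linear combination of its similarities to the documents that the user has judged. Chen and Zhu proved linear lower bounds for it with four standard similarities and an adversarial user. We ask whether a better similarity, or a helpful user, can make the algorithm efficient. We show that there is a constant $c>0$ such that, for all large $n$, the following holds for every symmetric similarity on $\{0,1\}^n$ whose values are integers of absolute value at most $2^{cn^{1/3}}$. There are a parity query and a collection of documents, both depending on the similarity, such that no linear combination of at most $2^{cn^{1/3}}$ documents of the collection classifies the whole collection correctly. The coefficients and the threshold may be any real numbers, the similarity may have any rank, no margin is assumed, and the documents may be chosen by a user who knows the query. The same argument applies to every class of large statistical query dimension. It also covers the inner product, Dice, cosine and Jaccard similarities over integer feature vectors of bounded length in any dimension.

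**Keywords:** relevance feedback, similarity, kernel, statistical query dimension, lower bound.

## 1. Introduction

In relevance feedback, a retrieval system revises its query after the user has marked some documents as relevant or irrelevant. The method of Rocchio (1971) takes the new query to be a linear combination of the marked documents. The Perceptron algorithm and support vector machines form their hypotheses in the same way. The designer of such a system chooses a similarity and a rule for the coefficients, and the user chooses the documents. One would like to know which queries remain difficult when all three choices are made as well as possible.

Kivinen, Warmuth and Auer (1997) showed that with the inner product, every rule for the coefficients makes $\Omega(n)$ mistakes on short disjunctions over $\{0,1\}^n$. Chen and Zhu (2002) extended this to the Dice, cosine and Jaccard similarities. Chen, Fu and Abraham (2010) obtained a quadratic bound for a fixed updating factor. Chen and Zhu also pointed to two gaps. Nothing was known in general about how much the choice of similarity matters. Moreover, their user is an adversary, whereas a real user is closer to what they called a sympathetic oracle.

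Work on kernel methods bears on the first gap but does not close it.

- Khardon, Roth and Servedio (2005) proved an exponential mistake bound for one coefficient rule and one kernel, the Perceptron with the monomial kernel.
- Ben-David, Eiron and Simon (2002) and Forster (2002) showed that some classes have no embedding into halfspaces of low dimension or large margin. This does not bound the number of examples needed. The span of the chosen examples can change with the target, and a correct classifier need not have a large margin.
- Lower bounds on the number of examples are known for all kernels under the squared loss, when the examples are chosen independently of the target (Warmuth and Vishwanathan, 2005; Kamath, Montasser and Srebro, 2020; Hsu, 2025). Dereziński and Warmuth (2014) treat other losses by a random construction, with bounds at most linear in the number of features.

For classification errors, Kamath, Montasser and Srebro observe that a strong bound by their method would resolve a long-standing question in circuit complexity; see also Alman and Williams (2017). For the closely related approximate sign-rank of the parities on $n$ variables, Bindua, Hatami, Karimi and Robere (2026) prove a lower bound of $\Omega(n)$. We know of no earlier superpolynomial lower bound for an explicit class that allows both arbitrary coefficients and an arbitrary similarity, even a symmetric one with values in $\{0,1\}$.

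We prove such a bound, and it holds for the sympathetic user as well. Suppose that a class contains $N$ nearly orthogonal targets, and let $M=2^{c(\log N)^{1/3}}$ for a small absolute constant $c$. Then for every symmetric similarity with integer values in $[-M,M]$, there is a collection on which some target cannot be expressed using $M$ documents of the collection. For parities this gives $2^{\Omega(n^{1/3})}$, although Gaussian elimination learns a parity with at most $n$ mistakes.

Three restrictions should be kept in mind. The similarity is symmetric and has limited precision, about $cn^{1/3}$ bits in the case of parities. The hard collection depends on the similarity. As in the model of Chen and Zhu, the collection must be classified exactly. In particular, we do not resolve the circuit question mentioned above.

The main difficulty is cancellation. With unrestricted coefficients, a few rows of the similarity matrix can nearly cancel and leave a tiny remainder with the right signs. Correlation arguments say nothing about such a remainder. We show that one can always choose a collection of one of two kinds. In the first kind, no small set of rows comes close to cancelling. In the second kind, cancellation is so widespread that integrality forces large blocks of the matrix to have low rank exactly, and Forster's method applies.

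Section 2 defines the model. Section 3 contains the technical lemmas, and Section 4 derives the lower bounds. Section 5 discusses their scope, and Section 6 lists open problems.

## 2. Rocchio's Algorithm with a General Similarity

Let $X$ be a finite set of documents. A *collection* is a subset of $X$. A *target* is a function $f:X\to\{-1,1\}$, where $f(x)=1$ means that $x$ is relevant. For nonempty $Y\subseteq X$ and real functions $u,v$ on $Y$, let
$$\langle u,v\rangle_Y=\frac1{|Y|}\sum_{y\in Y}u(y)v(y).$$
We write $\|\cdot\|_Y$ and $\operatorname{dist}_Y$ for the corresponding norm and distance, and $|\cdot|$ for the ordinary Euclidean norm. The symbol $\log$ denotes the binary logarithm.

**DEFINITION 1.** *An $M$-bounded similarity on $X$ is a symmetric function $K:X\times X\to\mathbb Z$ with $|K(x,y)|\le M$. We write $K_x$ for the function $K(x,\cdot)$. For $P\subseteq X$, let $H(P)$ be the space of all functions*
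$$h=\sum_{x\in P}\alpha_xK_x-\psi,\qquad \alpha_x,\psi\in\mathbb R. \tag{1}$$
*A real function $h$ classifies $y$ as relevant if $h(y)\ge0$, and as irrelevant otherwise. Rocchio's algorithm with similarity $K$ is any learning algorithm whose hypothesis always lies in $H(P)$, where $P$ is the set of examples received so far.*

The similarity need not be positive semidefinite. Any symmetric function with values in $[-1,1]$, rounded to $b$ binary places and multiplied by $2^b$, is a $2^b$-bounded similarity. Initial queries and the normalized similarities of Chen and Zhu are treated in Theorem 15.

**DEFINITION 2.** *A collection $S$ is $M$-hard for a target $f$ if, for every $P\subseteq S$ with $|P|\le M$, every $h\in H(P)$ misclassifies some document of $S$.*

On an $M$-hard collection, every user must judge more than $M$ documents before the algorithm can be correct. An $M$-hard collection also yields a mistake bound over all of $X$. In the mistake-bound model, each example is a counterexample to the current hypothesis. An adversary who takes the counterexamples from $S$ forces more than $M$ mistakes.

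**DEFINITION 3.** *A nonempty finite family $\mathcal F$ of targets is $N$-spread on $Y$ if, for $f$ uniform in $\mathcal F$ and every real function $u$ on $Y$,*
$$\mathbb E_f\langle f,u\rangle_Y^2\le \|u\|_Y^2/N .$$

By Parseval's identity, the parities $x\mapsto(-1)^{a\cdot x}$ are $2^n$-spread on $\{0,1\}^n$.

**PROPOSITION 4.** *If $\mathcal F$ is $N$-spread on $X$ and $Y\subseteq X$ has $|Y|\ge\gamma|X|>0$, then $\mathcal F$ is $\gamma N$-spread on $Y$, and $|Y|\ge\gamma N$.*

*Proof.* For the first claim, extend $u$ by zero outside $Y$. For the second, apply the first claim to the indicator of one document. □

## 3. Technical Lemmas

Throughout this section, $M=2^\ell$, where the integer $\ell$ exceeds a sufficiently large absolute constant. We put
$$J=2^{30}\ell,\qquad D=M^{4J},\qquad \beta=D^{-100J},\qquad \sigma=(M^{11}D)^{-1/2}.$$
Thus $\log D=O(\ell^2)$ and $\log(1/\beta)=O(\ell^3)$. We fix an $M$-bounded similarity $K$ and a family $\mathcal F$ that is $\beta^{-2}$-spread on $X$.

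Call $Y\subseteq X$ *large* if $|Y|\ge\beta|X|/8$. By Proposition 4, if $Y$ is large then $\mathcal F$ is $D^{10}$-spread on $Y$ and $|Y|\ge D^{10}$. By a *hard collection* we mean a collection of at most $D^2$ documents that is $M$-hard for some $f\in\mathcal F$. Random documents are always drawn independently and uniformly, with replacement.

**DEFINITION 5.** *A set $P\subseteq X$ is $\varepsilon$-bad for $f$ on $Y$ if every $h\in H(P)$ misclassifies at least $\varepsilon|Y|$ documents of $Y$. It is $\lambda$-conditioned on $Y$ if every function (1) satisfies $\|h\|_Y\ge\lambda\|\alpha\|_1$.*

The first lemma passes from errors on $Y$ to errors on a sample of $Y$. It is a sample compression argument (Littlestone and Warmuth, 1986), modified to allow some of the sample to be discarded.

**LEMMA 6.** *Fix a target $f$, sets $R,Y\subseteq X$, a number $0<\varepsilon\le1$ and an integer $L$ with $\varepsilon L\ge M^2$ and $|R|+L\le D^2$. Fix a symmetric relation on $Y$, called conflict, in which each document conflicts with at most $|Y|/(100L)$ documents. Draw $y_1,\dots,y_L$ from $Y$, and keep $y_i$ if it conflicts with no earlier draw.*

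*With probability at least $1-2^{-M}$ the following holds. Whenever $P\subseteq R\cup\{y_1,\dots,y_L\}$ has size at most $M$ and is $\varepsilon$-bad for $f$ on $Y$, every $h\in H(P)$ misclassifies a kept document.*

*Proof.* Let $S$ be the set of kept documents. For $Q\subseteq X$, let $h_{P,Q}$ be the unique minimizer of $\|h\|_X$ over $h\in H(P)$ subject to $fh\ge1$ on $Q$, when these constraints are feasible.

Suppose some $h\in H(P)$ classifies $S$ correctly. Adding a small positive constant and rescaling shows that $h_{P,S}$ exists. By the optimality conditions, it is a nonnegative combination of the normals of the tight constraints. By Carathéodory's theorem, $\dim H(P)\le M+1$ of them suffice. Hence $h_{P,S}=h_{P,Q}$ for some $Q\subseteq S$ with $|Q|\le M+1$.

Name each member of $P$ and $Q$ by an element of $R$ or by the index of a draw. There are at most $(D^2+1)^{2M+1}=2^{O(M\ell^2)}$ choices of names. Fix one, and condition on the named draws. We may assume that $P$ is $\varepsilon$-bad and that $h_{P,Q}$ exists. Let $B\subseteq Y$ be the set that $h_{P,Q}$ misclassifies, and let $p=|B|/|Y|\ge\varepsilon$. We bound the probability that $S\cap B=\emptyset$.

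Let $\delta=1/(100L)$. Let $c(y)$ be the number of documents of $B$ that conflict with $y$, divided by $|Y|$. Then $0\le c(y)\le\delta$, and by symmetry $\mathbb E\,c(y)\le\delta p$. The named draws contribute at most $(2M+1)\delta\le p/4$ to $\sum_ic(y_i)$. Since $\mathbb E\,e^{c(y)/\delta}\le1+2p$, the other draws contribute more than $p/4$ with probability at most $e^{2pL-25pL}$.

If $\sum_i c(y_i)\le p/2$, then before every draw at least $p|Y|/2$ documents of $B$ conflict with no earlier draw. There are at least $L/2$ unnamed draws. The probability that each of them has this many documents available and misses them is at most $(1-p/2)^{L/2}$.

Therefore $\Pr[S\cap B=\emptyset]\le2e^{-pL/4}\le 2e^{-M^2/4}$. A union bound over the names completes the proof. □

The next two lemmas give two reasons for a set to be bad.

**LEMMA 7.** *Let $Y$ be large, let $T\subseteq X$ have size at most $D^2$, and let $1/D\le\lambda\le M$. For all but a fraction $1/D$ of the targets $f\in\mathcal F$, every $P\subseteq T$ that is $\lambda$-conditioned on $Y$ is $\lambda^2/(36M^2)$-bad for $f$ on $Y$.*

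*Proof.* Put $\zeta=\lambda^2/(9M^2)\ge D^{-3}$. By Markov's inequality, all but a fraction $4(D^2+1)\zeta^{-2}D^{-10}\le1/D$ of the targets satisfy
$$|\langle f,1\rangle_Y|\le\zeta/2\quad\text{and}\quad |\langle f,K_x\rangle_Y|\le M\zeta/2\ \text{ for all }x\in T.$$
Fix such an $f$ and a function (1). The function $0$ classifies as the function $1$ does, so we may assume that $M\|\alpha\|_1+|\psi|=1$. Then $|h|\le1$ and $\langle f,h\rangle_Y\le\zeta/2$.

If $M\|\alpha\|_1\ge1/3$, then $\|h\|_Y\ge\lambda/(3M)$. Otherwise $|h|\ge1/3$ everywhere. In both cases $\mathbb E_{y\in Y}|h(y)|\ge\|h\|_Y^2\ge\zeta$. Hence
$$\Pr_{y\in Y}[f(y)h(y)<0]\ \ge\ \tfrac12\big(\mathbb E_{y\in Y}|h(y)|-\langle f,h\rangle_Y\big), \tag{2}$$
and the right side is at least $\zeta/4$. □

We use the following theorem of Forster (2002). Suppose that at least $r$ vectors $v_y\in\mathbb R^r$ are given, finitely many, and that every $r$ of them are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $u_y=Av_y/|Av_y|$ satisfy $\mathbb E_y\,u_yu_y^T=I/r$. The consequence below is standard. Alman and Williams (2017) give a bound of this form for Hadamard matrices.

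**LEMMA 8.** *Let $Y$ be large, and let $U$ be a space of functions on $Y$ that contains the constants and has dimension $r\le D^2$. For all but a fraction $1/D$ of the targets $f\in\mathcal F$, every $h\in U$ misclassifies at least $|Y|/(4r)$ documents of $Y$.*

*Proof.* Write the members of $U$ as $y\mapsto w\cdot v_y$ with $w,v_y\in\mathbb R^r$. For each $f$, choose $w_f$ with the fewest errors. After adding a small positive constant to this classifier, we may assume that $w_f\cdot v_y\ne0$ for all $y$. Perturb the $v_y$ into general position without changing any of these signs, and apply Forster's theorem.

Let $w_f'$ be the unit vector in the direction of $(A^{-1})^Tw_f$, and put $g_f(y)=w'_f\cdot u_y$. Then $g_f$ has the same signs as the chosen classifier, $|g_f|\le1$, and $\mathbb E_y|g_f(y)|\ge\|g_f\|_Y^2=1/r$.

Also $\langle f,g_f\rangle_Y\le|\mathbb E_yf(y)u_y|$. Applying Definition 3 to each coordinate gives $\mathbb E_f|\mathbb E_yf(y)u_y|^2\le D^{-10}$. Thus $\langle f,g_f\rangle_Y\le1/(2r)$ for all but a fraction $4r^2D^{-10}\le1/D$ of the targets. Now apply (2) to $g_f$. □

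The following lemma is the only place in this section where integrality is needed.

**LEMMA 9.** *Consider a set of vectors in $\mathbb Z^m$ with entries of absolute value at most $M$. Suppose that each has squared Euclidean distance at most $1/8$ from a fixed subspace of dimension at most $s$, where $s\ge1$. Then their span has dimension at most $2s\log(Mm)$.*

*Proof.* Take $r\le m$ linearly independent vectors from the set. We may assume that $r\ge2s$. Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of their Gram matrix. Their product is a positive integer, and each is at most $(Mm)^2$. The distance assumption gives $\sum_{i>s}\mu_i\le r/8\le(r-s)/4$. By the inequality of arithmetic and geometric means,
$$1\le(Mm)^{2s}4^{-(r-s)}\le(Mm)^{2s}2^{-r}.\qquad\square$$

We now begin the search for a hard collection. The first step disposes of similarities with many significant eigenvalues. The numbers $G_{xx}$ in its proof are ridge leverage scores (Alaoui and Mahoney, 2015).

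**LEMMA 10.** *Either a hard collection exists, or there are a set $A\subseteq X$ with $|A|\ge|X|/2$ and a space $W$ of dimension at most $D$, containing the constants, such that*
$$\operatorname{dist}_X(K_x,W)^2\le2M^{10}/D\quad\text{for all }x\in A.$$

*Proof.* Let $\theta=(M^5|X|/D)^2$. For $Y\subseteq X$, let $K[Y]$ be the principal submatrix of $K$ on $Y$, and put
$$\Phi(Y)=\ln\det\big(I+K[Y]^2/\theta\big),\qquad\Phi(\emptyset)=0.$$

Suppose first that $\Phi(X)\le D/2$. Then at most $D/(2\ln2)\le D-1$ eigenvalues $\mu$ of $K$ have $\mu^2>\theta$. Since $\ln(1+z)\ge z\ln2$ on $[0,1]$, the squares of the other eigenvalues sum to at most $\theta D$. Let $W$ be spanned by the constants and the eigenvectors with $\mu^2>\theta$. The average over $x$ of $\operatorname{dist}_X(K_x,W)^2$ is at most $\theta D/|X|^2=M^{10}/D$, and Markov's inequality gives $A$.

Suppose now that $\Phi(X)>D/2$. Let $Y$ be a minimal set with $\Phi(Y)>D|Y|/(2|X|)$, and put $s=D|Y|/|X|\le D$. Since
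$$s/2<\Phi(Y)\le M^2|Y|^2/\theta=s^2/M^8,$$
we have $s>M^8/2$. In particular $Y$ is large.

Define
$$Z=I+\sqrt{-1}\,K[Y]/\sqrt\theta,\qquad G=K[Y]^2\big(K[Y]^2+\theta I\big)^{-1}.$$
Then $|\det Z|^2=e^{\Phi(Y)}$, and the real part of $Z^{-1}$ is $I-G$. By Cramer's rule and the minimality of $Y$, each $x\in Y$ satisfies
$$1-G_{xx}\le|(Z^{-1})_{xx}|=e^{(\Phi(Y\setminus\{x\})-\Phi(Y))/2}<e^{-D/(4|X|)}.$$
As $D\le|X|$, it follows that $G_{xx}\ge D/(8|X|)=s/(8|Y|)$.

For a function $v$ on $Y$, put $\tilde v=(K[Y]^2+\theta I)^{-1/2}v$. Restricting each $K_x$ to $Y$, we have
$$|v|^2\ge\theta|\tilde v|^2,\qquad|\tilde K_x|^2=G_{xx},\qquad\sum_{x\in Y}\tilde K_x\tilde K_x^T=G\preceq I .$$
Say that $x\in Y$ is *close* to $v\neq0$ if the cosine of the angle between $\tilde K_x$ and $\tilde v$ exceeds $1/(2M)$ in absolute value. By the last two relations, at most $32M^2|Y|/s$ documents are close to any given $v$. With $L=\lfloor s/M^3\rfloor$, this number is at most $|Y|/(100L)$.

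Let $x$ and $y$ conflict if $x$ is close to $K_y$. Draw $L$ documents from $Y$, and let $S$ consist of those kept as in Lemma 6. With probability at least $0.99$, no draw is close to the constant function $1$. Assume this, and let $P\subseteq S$ have size at most $M$. The vectors $\tilde1$ and $\tilde K_x$, $x\in P$, have pairwise cosines at most $1/(2M)$ in absolute value. Their normalized Gram matrix therefore has least eigenvalue at least $1/2$. Thus every function (1) satisfies
$$\|h\|_Y^2\ge\frac{\theta}{|Y|}\cdot\frac12\sum_{x\in P}\alpha_x^2G_{xx}\ge\frac{\theta s}{16M|Y|^2}\|\alpha\|_1^2=\frac{M^9}{16s}\|\alpha\|_1^2 .$$
So $P$ is $\lambda$-conditioned on $Y$ with $\lambda^2=M^8/s$.

Choose $f\in\mathcal F$ uniformly and independently of the draws. By Lemma 7, except with probability $1/D$, all these sets $P$ are $\varepsilon$-bad for $f$ on $Y$ with $\varepsilon=M^6/(36s)$. Since $\varepsilon L\ge M^3/72\ge M^2$, Lemma 6 applies with $R=\emptyset$. Hence $S$ is $M$-hard for $f$ with probability at least $0.99-1/D-2^{-M}>0$. □

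The distance given by Lemma 10 exceeds $\sigma$ only by a fixed power of $M$. The remaining cases depend on whether this factor can be removed by passing to smaller sets of rows.

**DEFINITION 11.** *A flat of $Y\subseteq X$ is a set $F\subseteq Y$ with $|F|\ge\beta|Y|$ for which there is a space $U$ of dimension at most $2D$ such that $\operatorname{dist}_Y(K_x,U)\le\sigma$ for all $x\in F$.*

**LEMMA 12.** *Let $A\subseteq X$ with $|A|\ge|X|/2$, and let $F_1,\dots,F_q$ be disjoint subsets of $A$ that cover at least half of it. Suppose that for each $a$, the set $A_a=A\setminus(F_1\cup\dots\cup F_{a-1})$ has size at least $|A|/2$, and $F_a$ is a flat of $A_a$. Then a hard collection exists.*

*Proof.* Let $\Delta(a,b)$ be the least mean square error of an approximation of rank at most $2D$ to the block of $K$ on $F_a\times F_b$. Since $F_b\subseteq A_a$ for $b\ge a$,
$$\sum_{b\ge a}|F_a||F_b|\Delta(a,b)\le|F_a||A|\sigma^2 .$$
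The symmetry of $K$ gives $\Delta(a,b)=\Delta(b,a)$. Hence $\mathbb E\,\Delta(a,b)\le4\sigma^2$ when $a$ and $b$ are chosen independently with probabilities proportional to the sizes of the flats. We can therefore fix indices $a_0,\dots,a_M$, not necessarily distinct, with
$$\sum_{i\ne j}\Delta(a_i,a_j)\le8M^2\sigma^2 .$$

Put $Y_i=F_{a_i}$ and $L=M^4D$. For each $i$, draw a list $S_i$ of $L$ documents from $Y_i$. Let $S$ be the set of all documents drawn, so that $|S|\le(M+1)L\le D^2$. Choose $f\in\mathcal F$ uniformly and independently.

Let $R_j$ be the concatenation of the lists $S_i$ with $i\ne j$. For $y\in Y_j$, let $z_{j,y}=(K(x,y))_{x\in R_j}\in\mathbb Z^{ML}$. Let $z'_{j,y}$ be the corresponding vector of entries of the best approximations to the blocks. For fixed $j$, the vectors $z'_{j,y}$ lie in a subspace of dimension at most $2MD$. Moreover,
$$\mathbb E\sum_{j=0}^M\frac1{|Y_j|}\sum_{y\in Y_j}|z_{j,y}-z'_{j,y}|^2=L\sum_{i\ne j}\Delta(a_i,a_j)\le8M^{-5}.$$
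Except with probability $128M^{-5}$, the double sum is at most $1/16$. In that case each set
$$Y_j'=\{y\in Y_j:|z_{j,y}-z'_{j,y}|^2\le1/8\}$$
contains at least half of $Y_j$. Since $|Y_j|\ge\beta|X|/4$, the set $Y'_j$ is large.

By Lemma 9, the restrictions to $Y'_j$ of the functions in $H(R_j)$ form a space of dimension at most
$$4MD\log(M^2L)+1\le M^2D/8 .$$
By Lemma 8, except with probability $1/D$, the set $R_j$ and all its subsets are $1/(M^2D)$-bad for $f$ on $Y_j$.

The list $S_j$ is independent of $R_j$ and $f$. Apply Lemma 6 to it with the empty conflict relation and $\varepsilon=1/(M^2D)$. Except with further probability $2^{-M}$, every classifier built from at most $M$ members of $R_j$ misclassifies a member of $S_j$.

The total failure probability over all $j$ is at most $128M^{-5}+(M+1)(1/D+2^{-M})<1$. Finally, there are $M+1$ lists, so every $P\subseteq S$ with $|P|\le M$ is contained in some $R_j$. Hence $S$ is $M$-hard for $f$ with positive probability. □

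It remains to treat sets without flats. Here a few rows can still have small correlations that add up to nearly complete cancellation. The next lemma, which is the central step, shows that a random sample contains no such set of rows. Its partitions come from an energy increment, as in the weak regularity lemma of Frieze and Kannan (1999). Its summation by parts is modelled on the analysis of expander matrices by Berinde et al. (2008).

**LEMMA 13.** *Suppose that a nonempty set $Y\subseteq X$ has no flat. Suppose also that some space $W$ of dimension at most $D$, containing the constants, satisfies $\operatorname{dist}_Y(K_x,W)\le M^{11}\sigma$ for all $x\in Y$. Draw $x_1,\dots,x_L$ from $Y$, where $L=D^2$. With probability at least $1/2$, every set of at most $M$ of these documents is $D^{-3/4}$-conditioned on $Y$.*

*Proof.* All norms and inner products in this proof are those of $Y$. All vectors and subspaces lie in the orthogonal complement of $W$, and $\Pi_V$ denotes orthogonal projection onto $V$. Let $v_x$ be the component of $K_x$ orthogonal to $W$, so that $\|v_x\|\le M^{11}\sigma$. Put
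$$\tau=2^{-11},\qquad\eta=D^{-96},\qquad d_j=M^{2j}\sqrt D\quad(0\le j\le J).$$
Note that $d_J=D$.

*Step 1: a sequence of partitions.* For each level $j=0,\dots,J$ we partition $Y$ into cells, and give each cell $c$ a space $V_c$ of dimension at most $d_j$. Level $0$ has the single cell $Y$, with the zero space. For $x$ in a cell $c$ of level $j$, let $r^j_x=v_x-\Pi_{V_c}v_x$. Let $\rho_x^j=r_x^j/\|r_x^j\|$, or $\rho^j_x=0$ if $r_x^j=0$.

A cell $c$ of level $j<J$ is divided as follows. Suppose that some space $V$ of dimension at most $d_{j+1}-d_j$ has $\|\Pi_V\rho_x^j\|>\tau$ for at least $\eta|c|$ of the documents of $c$ not yet removed. Remove those documents, and make them a cell of level $j+1$ with space $V_c+V$. Repeat as long as possible. The documents that remain are called *$j$-stable*. If there are any, they form one more cell, with space $V_c$.

By construction, for every space $V$ of dimension at most $d_{j+1}-d_j$,
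$$\Pr_{x\in c}\big[x\text{ is }j\text{-stable and }\|\Pi_V\rho^j_x\|>\tau\big]\le\eta. \tag{3}$$
The norms $\|r_x^j\|$ do not increase with $j$. If $x$ is not $j$-stable, then $\|r_x^{j+1}\|^2\le(1-\tau^2)\|r_x^j\|^2$.

Call $x$ *regular* if $\|r_x^J\|>\sigma$. In a cell $c$ of level $J$, the rows of the irregular documents are within distance $\sigma$ of $W+V_c$. This space has dimension at most $2D$. Since $Y$ has no flat, $c$ contains fewer than $\beta|Y|$ irregular documents. There are at most $(2/\eta)^J\le D^{97J}$ cells of level $J$. So the irregular documents form a fraction at most $D^{-3J}\le\eta$ of $Y$.

The squared residual of a regular document decreases in total by a factor less than $M^{22}$. Consequently,
$$\text{a regular document is unstable at no more than }22\tau^{-2}\ln M\le J/16\text{ levels.} \tag{4}$$

Apply (3) to the line spanned by $\rho^j_{x_{i'}}$. Except with probability $L\eta+JL^2\eta$, all draws are regular and
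$$|\langle\rho^j_{x_i},\rho^j_{x_{i'}}\rangle|\le\tau\quad\text{whenever }j<J,\ i\ne i'\text{ and }x_i\text{ is }j\text{-stable.} \tag{5}$$

*Step 2: test vectors.* Fix a level $j<J$ and a sequence of $k$ distinct indices of draws, where $1\le k\le M$. Call the corresponding documents $y_1,\dots,y_k$, and omit the superscript $j$. Condition on their cells $c_1,\dots,c_k$ of level $j$. The $y_s$ are then independent and uniform in their cells.

We define vectors $e_1,\dots,e_k$ in order. Given $e_1,\dots,e_{s-1}$, put
$$\phi_s(x)=\sum_{r<s}\min\{2\tau,|\langle e_r,\rho_x\rangle|\}\qquad(x\in Y).$$
For each $t\le k$, let $\pi_{s,t}$ be the distribution on $c_t$ with weights proportional to $D^{96\phi_s(x)}$. The positive semidefinite operator $v\mapsto\mathbb E_{x\sim\pi_{s,t}}\langle v,\rho_x\rangle\rho_x$ has trace at most $1$. It therefore has at most $\sqrt D$ eigenvalues greater than $D^{-1/2}$.

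Let $U_s$ be spanned by

- the eigenvectors for these eigenvalues, for all $t\le k$;
- the spaces $V_{c_1},\dots,V_{c_k}$;
- the vectors $\rho_{y_1},\dots,\rho_{y_{s-1}}$.

This space is determined by the cells and $y_1,\dots,y_{s-1}$. Its dimension is at most $3Md_j\le d_{j+1}-d_j$. Define
$$e_s=\begin{cases}\rho_{y_s}-\Pi_{U_s}\rho_{y_s}&\text{if }y_s\text{ is }j\text{-stable and }\|\Pi_{U_s}\rho_{y_s}\|\le\tau,\\0&\text{otherwise.}\end{cases}$$
Let $b_s=1$ if $y_s$ is $j$-stable and $\|\Pi_{U_s}\rho_{y_s}\|>\tau$, and let $b_s=0$ otherwise.

In every case $\|e_s\|\le1$ and $e_s\perp U_s$. Hence $\mathbb E_{x\sim\pi_{s,t}}|\langle e_s,\rho_x\rangle|\le D^{-1/4}$. For $0\le\xi\le2\tau$, convexity gives $D^{96\xi}\le1+2^{10}D^{3/32}\xi$. It follows that
$$\mathbb E_{x\in c_t}D^{96\phi_{s+1}(x)}\le\big(1+2^{10}D^{-5/32}\big)\,\mathbb E_{x\in c_t}D^{96\phi_s(x)} .$$
The factor on the right is at most $1+1/M$, and $\phi_1=0$. So for every outcome of the draws, $\mathbb E_{x\in c_t}D^{96\phi_s(x)}\le3$ for all $s,t\le k$.

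Conditionally on $y_1,\dots,y_{s-1}$, we thus have $\mathbb E\,D^{96\phi_s(y_s)}\le3$. By (3), we also have $\mathbb E\,D^{96b_s}\le2$. By the Cauchy–Schwarz inequality, the conditional expectation of $D^{48(b_s+\phi_s(y_s))}$ is at most $3$. Multiplying over $s$ and applying Markov's inequality, we find that
$$\sum_{s=1}^k\big(b_s+\phi_s(y_s)\big)<k/16 \tag{6}$$
fails with probability at most $3^kD^{-3k}$.

There are $J$ levels and at most $D^{2k}$ sequences of length $k$. Hence (6) holds for all levels and all sequences, except with probability $J\sum_{k\ge1}(3/D)^k\le6J/D$. The failure probabilities in Steps 1 and 2 sum to less than $1/2$. From now on we assume that all draws are regular and that (5) and (6) always hold.

*Step 3: using the test vectors.* Consider a level $j$ and a sequence $y_1,\dots,y_k$ as in Step 2, in which at most $k/16$ members are not $j$-stable. Let $\alpha_1,\dots,\alpha_k$ be real numbers, put $a_s=\alpha_s\|r^j_{y_s}\|$, and suppose that $|a_1|\ge\dots\ge|a_k|$. We claim that
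$$\Big\|\sum_{s=1}^k\alpha_sv_{y_s}\Big\|\ge\frac{|a_{\lceil k/2\rceil}|}{2M}. \tag{7}$$

The inner products $\langle e_r,\rho_{y_s}\rangle$ behave as follows.

- If $r>s$, the inner product is zero, because $\rho_{y_s}\in U_r$.
- If $r=s$ and $e_s\ne0$, it is at least $1-\tau^2\ge3/4$.
- If $r<s$, its absolute value is at most $2\tau$, by (5) and the definition of $e_r$. Therefore $\sum_{r<s}|\langle e_r,\rho_{y_s}\rangle|=\phi_s(y_s)$.

Let $z_s=\phi_s(y_s)+\mathbf 1[e_s=0]$. If $e_s=0$, then either $b_s=1$ or $y_s$ is not $j$-stable. So (6) gives $\sum_sz_s<k/8$.

Choose $m\in\{0,\dots,k\}$ to maximize $\sum_{s\le m}(z_s-1/4)$. The maximum is nonnegative, so $m/4<k/8$, and hence $m+1\le\lceil k/2\rceil$. By maximality, $\sum_{m<s\le t}(z_s-1/4)\le0$ for every $t>m$. Since the $|a_s|$ are nonincreasing, summation by parts gives
$$\sum_{s>m}|a_s|(z_s-1/4)\le0 .$$

Put $g=\sum_{s>m}\operatorname{sgn}(a_s)e_s$. Then $\|g\|\le M$, and $g$ is orthogonal to every $V_{c_t}$. Consequently
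$$\Big\langle g,\sum_s\alpha_sv_{y_s}\Big\rangle=\Big\langle g,\sum_sa_s\rho_{y_s}\Big\rangle\ge\sum_{s>m}|a_s|\Big(\frac34-z_s\Big)\ge\frac12\sum_{s>m}|a_s|\ge\frac{|a_{\lceil k/2\rceil}|}2 .$$
This proves (7).

*Step 4: arbitrary coefficients.* Let $P$ be a set of at most $M$ drawn documents, and let $h$ be as in (1). We may assume that $\max_x|\alpha_x|=1$. Put
$$P_i=\{x\in P:|\alpha_x|\ge M^{-14i}\}.$$
Since $|P_0|\ge1$ and $|P|\le2^\ell$, some $i$ with $0\le i\le\ell$ has $|P_{i+1}|\le2|P_i|$. Let $k=|P_{i+1}|$. By (4) and averaging, there is a level $j<J$ at which at most $k/16$ members of $P_{i+1}$ are unstable.

Order $P_{i+1}$ by decreasing $|\alpha_x|\,\|r_x^j\|$. At least $k/2$ of these numbers are at least $M^{-14i}\sigma$. By (7),
$$\Big\|\sum_{x\in P_{i+1}}\alpha_xv_x\Big\|\ge\frac{M^{-14i}\sigma}{2M}.$$
The other members of $P$ contribute a vector of norm at most
$$M\cdot M^{-14(i+1)}\cdot M^{11}\sigma\le\frac{M^{-14i}\sigma}{4M}.$$
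Since $W$ contains the constants, $\sum_{x\in P}\alpha_xv_x$ is the component of $h$ orthogonal to $W$. Using $\|\alpha\|_1\le M$ and $D^{1/4}=M^J$, we conclude that
$$\|h\|\ge\frac{M^{-14\ell}\sigma}{4M}\ge M^{-14\ell-9}D^{-1/2}\|\alpha\|_1\ge D^{-3/4}\|\alpha\|_1 .\qquad\square$$

## 4. Superpolynomial Lower Bounds

We can now combine the three cases.

**THEOREM 14.** *There is an absolute constant $C$ with the following property. Let $M\ge2$, let $K$ be a symmetric similarity on $X$ with integer values in $[-M,M]$, and let $\mathcal F$ be $N$-spread on $X$, where $\log N\ge C\log^3M$. Then there are a target $f\in\mathcal F$ and a collection $S\subseteq X$ with $|S|\le M^{C\log M}$ such that $S$ is $M$-hard for $f$.*

*Proof.* Increase $M$ to the next power of two that is large enough for Section 3. This changes $\log M$ by at most a constant factor. For a suitable $C$ we then have $N\ge\beta^{-2}$, and $D^2$ is within the stated size bound. So it suffices to find a hard collection in the sense of Section 3.

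By Lemma 10, we may assume that its set $A$ and space $W$ exist. Starting from $A$, repeatedly remove a flat of the current set, as long as the current set has a flat and has size at least $|A|/2$. If more than half of $A$ is removed, Lemma 12 gives a hard collection.

Otherwise we reach a set $Y\subseteq A$ with $|Y|\ge|X|/4$ and no flat. For $x\in Y$,
$$\operatorname{dist}_Y(K_x,W)^2\le8M^{10}/D\le(M^{11}\sigma)^2,$$
so Lemma 13 applies. Let $S$ be the set of its $L=D^2$ draws, and choose $f\in\mathcal F$ uniformly and independently. By Lemmas 13 and 7, with probability at least $1/2-1/D$, every $P\subseteq S$ with $|P|\le M$ is $\varepsilon$-bad for $f$ on $Y$, where $\varepsilon=D^{-3/2}/(36M^2)$.

Since $\varepsilon L\ge M^2$, Lemma 6 applies with $R=\emptyset$ and the empty conflict relation. Hence $S$ is $M$-hard for $f$ with probability at least $1/2-1/D-2^{-M}>0$. □

We next return to the four similarities studied by Chen and Zhu:
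$$m_1(q,v)=q\cdot v,\qquad m_2(q,v)=\frac{2\,q\cdot v}{|q|^2+|v|^2},$$
$$m_3(q,v)=\frac{q\cdot v}{|q||v|},\qquad m_4(q,v)=\frac{q\cdot v}{|q|^2+|v|^2-q\cdot v},$$
where $0/0=0$. The designer may first replace the original terms by any number of new features.

**THEOREM 15.** *Let $M\ge2$, and let $\mathcal F$ be $N$-spread on $X$ with $\log N\ge(C+5)\log^3M$. For any dimension $d$, let $\varphi:X\to\mathbb Z^d$ be a feature map and $q_1\in\mathbb Z^d$ an initial query, with $|\varphi(x)|^2\le M$ and $|q_1\cdot\varphi(x)|\le M$ for all $x$.*

*Then there are $f\in\mathcal F$ and $S\subseteq X$ with the following property. For every $P\subseteq S$ with $|P|\le M$, every query*
$$q=\alpha_0q_1+\sum_{x\in P}\alpha_x\varphi(x)$$
*with real coefficients, every real $\psi$ and every $i\in\{1,2,3,4\}$, the classifier $m_i(q,\varphi(y))\ge\psi$ misclassifies some $y\in S$.*

*Proof.* The pair $(|\varphi(y)|^2,\,q_1\cdot\varphi(y))$ takes at most $6M^2$ values. It is therefore constant on a set $X'$ of size at least $|X|/(6M^2)$. Since $\log(6M^2)\le5\log^3M$, Proposition 4 allows us to apply Theorem 14 on $X'$ with $K(x,y)=\varphi(x)\cdot\varphi(y)$.

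For fixed $q$ and $y\in X'$, each $m_i(q,\varphi(y))$ is a nondecreasing function of $q\cdot\varphi(y)$. This inner product equals $\sum_{x\in P}\alpha_xK(x,y)$ plus a constant. So on the finite set $X'$, the classifier agrees with a member of $H(P)$. □

The condition on $q_1$ follows from the condition on $\varphi$ whenever $q_1\in\{0,1\}^d$.

**THEOREM 16.** *There is a constant $c>0$ such that the following holds for all large $n$, with $M=2^{cn^{1/3}}$. Let $K$ be any symmetric similarity on $\{0,1\}^n$ with integer values in $[-M,M]$. Then there are a parity $f$ and a collection $S$ of size $2^{O(n^{2/3})}$ such that, for every rule for the coefficients and thresholds:*

*(a) every user must judge more than $M$ documents of $S$ before Rocchio's algorithm with similarity $K$, run on $S$, classifies $S$ according to $f$;*

*(b) an adversarial user forces the algorithm to make more than $M$ mistakes in learning $f$ over $\{0,1\}^n$.*

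*Proof.* Apply Theorem 14 to the parities with $N=2^n$ and $c=C^{-1/3}$. Both claims follow from the remarks after Definition 2. □

## 5. Discussions

### 5.1. Other Document Classes

Suppose that a class has statistical query dimension at least $N$ under some distribution on $X$ (Blum et al., 1994). This means that it contains $N$ targets whose pairwise correlations are at most $1/N$ in absolute value.

Approximate the distribution by a rational one under which the correlations are at most $2/N$, and replicate documents to make it uniform. The Gram matrix of the targets then has norm at most $3$, so they are $N/3$-spread. An $M$-hard collection remains $M$-hard when copies of a document are identified. Thus Theorem 14 applies to the class whenever $\log(N/3)\ge C\log^3M$.

The bound also holds for ordinary Boolean search queries. Use $2n$ terms $T_1,T_1',\dots,T_n,T_n'$, and consider the documents that contain exactly one term of each pair. The usual divide-and-conquer formula expresses any parity of the $n$ choices with AND, OR and $O(n^2)$ occurrences of terms. So Theorem 16 holds for monotone Boolean queries of this length.

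### 5.2. The Role of the Collection

For a sympathetic user, the collection cannot simply be the whole cube. Take $K(x,y)=(-1)^{x\cdot y}$. Every parity is then a row of $K$, so one well-chosen document suffices. A similarity can store the answers to queries in special documents in this way. Theorem 16 shows that no symmetric similarity of limited precision can store them so that every collection retains enough of them.

The theorem places no condition on how the classifier is found. It therefore also says that any kernel machine that uses $K$ and fits the training set $S$ has more than $M$ support vectors.

### 5.3. What the Bounds Do Not Say

The guaranteed error rate on $S$ is only $1/|S|$, so we obtain no lower bound for learning with constant error. The constant $C$ is very large, and the results are asymptotic.

The precision assumption covers any symmetric similarity whose scores are stored in a fixed finite binary format. It does not cover the exact Gaussian kernel. Nor does it cover the expansion into all $3^n$ conjunctions considered by Chen and Zhu, whose inner products have about $n$ bits.

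## 6. Conclusions and Open Problems

For classes of large statistical query dimension, Rocchio's algorithm cannot be made efficient on all collections by any combination of a symmetric similarity of limited precision, a rule for the coefficients and a helpful user. On some collection, no short combination of its documents expresses the target. Several questions remain.

**PROBLEM 1.** Does a superpolynomial lower bound hold for all real-valued similarities? Our proof uses boundedness to pass from norms to error rates, and integrality to pass from approximate to exact rank. The case of nonsymmetric similarities is also open, since Lemmas 10 and 12 use symmetry.

**PROBLEM 2.** Can $\log^3M$ in Theorem 14 be replaced by $\log M$? This would give $2^{\Omega(n)}$ for parities.

**PROBLEM 3.** Is there a superpolynomial bound of the same generality for conjunctions of disjunctions of polynomial size? The standard lower bound on their statistical query dimension, $n^{\Omega(\log n)}$, is too small for Theorem 14 to give one.

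## References

Alaoui A and Mahoney M (2015) Fast randomized kernel ridge regression with statistical guarantees. In: Advances in Neural Information Processing Systems 28.

Alman J and Williams R (2017) Probabilistic rank and matrix rigidity. In: Proceedings of the 49th ACM Symposium on Theory of Computing.

Ben-David S, Eiron N and Simon H (2002) Limitations of learning via embeddings in Euclidean half spaces. Journal of Machine Learning Research **3**:441–461.

Berinde R, Gilbert A, Indyk P, Karloff H and Strauss M (2008) Combining geometry and combinatorics: A unified approach to sparse signal recovery. In: Proceedings of the 46th Allerton Conference.

Bindua R, Hatami H, Karimi H and Robere R (2026) Lower bounds for approximate sign rank. arXiv:2605.01038.

Blum A, Furst M, Jackson J, Kearns M, Mansour Y and Rudich S (1994) Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: Proceedings of the 26th ACM Symposium on Theory of Computing.

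Chen Z, Fu B and Abraham J (2010) A quadratic lower bound for Rocchio's similarity-based relevance feedback algorithm with a fixed query updating factor. Journal of Combinatorial Optimization **19**:134–157.

Chen Z and Zhu B (2002) Some formal analysis of Rocchio's similarity-based relevance feedback algorithm. Information Retrieval **5**:61–86.

Dereziński M and Warmuth M (2014) The limits of squared Euclidean distance regularization. In: Advances in Neural Information Processing Systems 27.

Forster J (2002) A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences **65**(4):612–625.

Frieze A and Kannan R (1999) Quick approximation to matrices and applications. Combinatorica **19**(2):175–220.

Hsu D (2025) Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.

Kamath P, Montasser O and Srebro N (2020) Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In: Proceedings of the 33rd Conference on Learning Theory.

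Khardon R, Roth D and Servedio R (2005) Efficiency versus convergence of Boolean kernels for on-line learning algorithms. Journal of Artificial Intelligence Research **24**:341–356.

Kivinen J, Warmuth M and Auer P (1997) The Perceptron algorithm versus Winnow: Linear versus logarithmic mistake bounds when few input variables are relevant. Artificial Intelligence **97**:325–343.

Littlestone N and Warmuth M (1986) Relating data compression and learnability. Manuscript, University of California, Santa Cruz.

Rocchio J (1971) Relevance feedback in information retrieval. In: Salton G, ed. The SMART Retrieval System. Prentice-Hall, pp. 313–323.

Warmuth M and Vishwanathan S (2005) Leaving the span. In: Proceedings of the 18th Conference on Learning Theory.
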